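# Limits of Retargeting for Estimating Long-Term Treatment Effects: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners for heterogeneous *long-term* treatment effects (HLTEs) combine a short-term study with historical data through surrogate outcomes. Recent orthogonal learners cope with low overlap by *retargeting* their loss with covariate weights. However, overlap can also fail in the surrogates, which are measured after treatment. We ask whether any covariate weight can repair this, and we answer by minimizing the worst-case error jointly over weighting rules and learners. With $n$ samples, a $d$-dimensional target class and nuisance error $\varepsilon$, the optimal error is of order $(d/n)^{1/3}+\varepsilon$, in place of the familiar $(d/n)^{1/2}+\varepsilon^2$. The lower bound covers every population weighting rule that ignores the sign of the outcome within covariate strata, including the efficiency-optimal weight. The cube root already appears in a randomized study with a binary covariate, a four-valued surrogate and a binary outcome. We attain the rate with a new **LT-G-learner** (Long-Term Gated Learner). We also find the exact rate under polynomial tail conditions on surrogate overlap, which shows when existing overlap weights can be improved.

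## 1 Introduction

Long-term effects are often estimated by linking two datasets [2, 3]. A short-term dataset $\mathcal D_1$ records treatments and surrogates, and a historical dataset $\mathcal D_2$ records surrogates and the long-term outcome. The link works only where the two datasets contain comparable units.

**Example.** A training program lifts a few participants into an earnings bracket that is almost absent from the historical records of similar workers. The program may be randomized, and the covariates may have the same distribution in both datasets. The data still say very little about the long-run earnings of these participants.

Ma et al. [1] treat two forms of low overlap: a treatment propensity $\pi(x)$ near zero or one, and a small probability $\rho(x)$ of belonging to $\mathcal D_2$. Their LT-O-learners use a weight $\omega(\pi,\rho)$ and target the weighted projection of the HLTE onto a model class.

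However, their pseudo-outcome also divides by $\rho_s(s,x)$, the probability of belonging to $\mathcal D_2$ given the covariates *and the surrogate*. In the example, only this probability is small. We call this ***limited surrogate overlap***. Dropping units because of their surrogate would select on a post-treatment variable, so the natural remedy is a better covariate weight. This raises our question: *can any weight do for surrogate overlap what $\pi(1-\pi)$ does for treatment overlap?*

In this paper, we show that none can, and we determine how close one can get. A useful weight must react to a tiny fraction of unsupported surrogates. Such a weight is hard to estimate, and so is the target it defines.

Our **contributions** are: (1) We determine the minimax rate jointly over weighting rules and learners, with no logarithmic gap. (2) We show that no rule fixed independently of $n$ has a uniformly estimable target. (3) We construct a model-agnostic learner that attains the optimal rate, and we identify exactly when it beats every weight $\omega(\pi,\rho)$.

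## 2 Related work

**Overlap weighting:** Changing the target population to gain precision is developed by Crump et al. [4] and Li et al. [5]. Weighted orthogonal learners carry the idea to heterogeneous effects [6, 7]. Tenkorang et al. [8] recently found a covariate weight that restores uniform root-$n$ inference under weak follow-up, when censoring depends on treatment and baseline covariates. The closest work is [1]. Its variance theorem assumes a moment bound involving $\rho_s^{-2}$, motivated by $\rho_s\asymp\rho$. We study what happens *without* such a condition.

**Post-treatment positivity violations:** McClean et al. [9] note that trimming on baseline covariates leaves longitudinal analyses exposed to later violations, and they modify the intervention instead. He and Zhang [10] use weighted controlled effects in mediation. These works do *not* quantify what the best baseline weight could achieve. Susmann et al. [11] debias a smoothed non-overlap probability to bound an average effect. Our weight uses a conditional version of such a probability.

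**Rates and lower bounds:** Slow rates and propensity clipping under weak overlap are well studied for a fixed estimand [12, 13, 14]. Structure-agnostic lower bounds [15, 16] also fix the estimand. We borrow their framework of a pilot estimate with given accuracy, together with mixtures over small covariate cells [17]. The new step is to chain such mixtures along a martingale, which requires no formula for the estimand and no smoothness.

**Research gap:** To our knowledge, no previous lower bound for long-term effects holds across retargeted estimands, and no optimal weight is known under unrestricted surrogate overlap.

## 3 Problem formulation

**Setup:** We observe $n$ independent copies of $Z=(X,R,S,(1-R)A,RY)\sim P$. Here $X$ is the covariate, $S$ the surrogate, $A\in\{0,1\}$ the treatment and $Y\in[-1,1]$ the long-term outcome. The indicator $R$ equals $0$ in $\mathcal D_1$ and $1$ in $\mathcal D_2$. Let $J=A$ if $R=0$, and $J=2$ if $R=1$.

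We call a covariate value a *stratum* and write $Q_x$ and $\mathbb E_x$ for the conditional law and expectation given $X=x$. We use $\|\cdot\|$ for the $L_2(P_X)$ norm and $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ for the squared Hellinger distance.

**Nuisance functions:** For $j\in\{0,1,2\}$ and $a\in\{0,1\}$, let

$$
\begin{aligned}
p_j(x)&=P(J=j\mid X=x), & e_j(s,x)&=P(J=j\mid S=s,X=x),\\
h(s,x)&=\mathbb E[Y\mid S=s,X=x,R=1], & \nu_a(x)&=\mathbb E_x[\mathbf 1(J=a)\,h(S,x)].
\end{aligned}
$$

Thus $\pi=p_1/(p_0+p_1)$, $\rho=p_2$ and $\rho_s=e_2$.

**Causal estimand:** We assume the standard surrogacy model [1, 2]: consistency, unconfoundedness in $\mathcal D_1$, surrogacy, comparability, and $0<\pi,\rho_s<1$ almost surely. The HLTE is then identified as

$$
\tau^0(x)=\mathbb E[Y(1)-Y(0)\mid X=x,R=0]=\frac{\nu_1(x)}{p_1(x)}-\frac{\nu_0(x)}{p_0(x)}.
$$

For a weight $w\ge0$ and a class $\mathcal G$, the retargeted estimand is

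$$
g_w=\arg\min_{g\in\mathcal G}\ \mathbb E\big[w(X)(\tau^0(X)-g(X))^2\big].
$$

With $w=(1-\rho)\omega$, this is the target of the error bound in [1]. If $\mathcal G$ consists of the constants in $[-2,2]$, it is the weighted average long-term treatment effect (WALTE).

**Model:** Fix $K\ge1$, $c\in(0,1/3]$, $\lambda\in(0,1)$, $L\ge2$ and $q\in[0,1)$. Constants in $\lesssim$ and $\asymp$ depend only on these numbers.

**Assumption 3.1 (Target class).** *$\mathcal G$ is a nonempty closed convex subset of a $d$-dimensional space $\mathcal F$, and $|g|\le2$ for all $g\in\mathcal G$. An orthonormal basis of $\mathcal F$ satisfies $\sum_k f_k(x)^2\le Kd$.*

Call a stratum *regular* if $p_0(x),p_1(x)\ge c$ and $\rho_s(S,x)\ge c$ holds $Q_x$-almost surely.

**Assumption 3.2 (Bulk overlap).** *$\mathbb E[\mathbf 1(X\text{ is regular})f(X)^2]\ge\lambda\|f\|^2$ for all $f\in\mathcal F$.*

**Assumption 3.3 (Surrogate tail).** *$Q_x(\rho_s(S,x)<v\rho(x))\le Lv^q$ for all $x$ and all $v>0$.*

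Let $\mathcal P$ be the set of laws satisfying these assumptions. Assumption 3.2 parallels the bulk condition in [1] and guarantees a well-supported population to retarget to. Assumption 3.3 is vacuous for $q=0$, which is our main case. As an example with $q>0$, take centered Gaussian surrogates whose variance in $\mathcal D_1$ is $\sigma^2>2$ times that in $\mathcal D_2$. Then the assumption holds with $q=1/(\sigma^2-1)$.

**Weighting rules:** A *rule* assigns to each $P\in\mathcal P$ an integrable weight $w_P\ge0$, with $\mathbb E[w_Pf^2]>0$ for all nonzero $f\in\mathcal F$. We require rules to be *sign-blind*: $w_P$ is unchanged when $Y$ is replaced by $\sigma(X)Y$, for any measurable $\sigma$ with values in $\{-1,1\}$.

A rule may otherwise depend on all of $P$, however discontinuously, and on $n$, $d$ and $\varepsilon$. Every weight built from propensities, surrogate distributions and conditional variances qualifies. This includes trimming, the weights $\omega(\pi,\rho)$, and the efficiency-optimal weight $\omega_{\rm opt}$ of [1]. Sign-blindness excludes, for example, choosing the population so that positive and negative effects cancel.

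**Minimax risk:** The learner receives the sample and a *pilot* estimate $\hat Q_x$ of the conditional laws. The risk of a rule is

$$
\mathfrak R(w)=\inf_{\hat g}\ \sup\Big\{\mathbb E_P\|\hat g-g_{w_P}\|\ :\ P\in\mathcal P,\ \ \sup_xH(Q_x,\hat Q_x)\le\varepsilon\Big\},
$$

where the supremum is over both $P$ and $\hat Q$.

**Note on the pilot:** Hellinger accuracy constrains $\hat h$ only to the extent that long-term outcomes are observed. It therefore does not presume that $\hat h$ extrapolates correctly. Our learner needs less than a full pilot: separately fitted nuisances with an $L_4$ guarantee suffice.

## 4 Limits of retargeting for HLTE estimation

**Theorem 4.1 (Optimal rate over all rules).** *Let $X$ be uniform on $[0,1)$, and let the surrogate space have at least four points. Let $\mathcal G$ be the functions with values in $[-2,2]$ that are constant on each of $d$ equal bins. Suppose $\sqrt{d/n}\le\varepsilon\le1$.*

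*(a) Over all rules,*

$$
\inf_w\mathfrak R(w)\ \asymp\ \min\Big\{(d/n)^{1/3}+\varepsilon,\ \ \varepsilon^{2q/(1+q)}\Big\}.
$$

*(b) Over rules that are a function of $(\pi(x),\rho(x))$, the infimum is of order $\varepsilon^{2q/(1+q)}$.*

*The lower bounds hold even if it is known that $\pi\equiv1/2$ and $\rho\equiv1/3$. The upper bounds hold for every covariate law and class satisfying Assumption 3.1.*

The cube root does not depend on the pilot framework or on rich covariates.

**Theorem 4.2 (Finite model).** *Let $X$ be uniform on two points, $S\in\{0,1,2,3\}$ and $Y\in\{-1,1\}$. Consider all laws with at least one regular stratum. Let $r_n(w)$ be the minimax absolute error for the WALTE of rule $w$, from $n$ samples and no pilot. Then (a) $\inf_w r_n(w)\asymp n^{-1/3}$, and (b) $\inf_n r_n(w)>0$ for every fixed rule $w$.*

*Proof.* See Appendix A for the lower bounds and Appendix B.4 for the upper bounds. ∎

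**Table 1: Error for the retargeted estimand.** The first row is an upper bound from Proposition 5.2(a). The other rows are exact orders.

| Surrogate overlap | Best weight $\omega(\pi,\rho)$ | Best rule |
|---|---|---|
| $\rho_s\gtrsim\rho$ | $O(\sqrt{d/n}+\varepsilon^2)$ | $O(\sqrt{d/n}+\varepsilon^2)$ |
| Tail exponent $q\in(0,1)$ | $\varepsilon^{2q/(1+q)}$ | $\min\{(d/n)^{1/3}+\varepsilon,\ \varepsilon^{2q/(1+q)}\}$ |
| Unrestricted | $1$ | $(d/n)^{1/3}+\varepsilon$ |

The theorems have three consequences.

- **Nuisance error enters at first order.** For $q=0$, the usual nuisance rate $\varepsilon=n^{-1/4}$ yields a WALTE error of order $n^{-1/4}$ under the best rule and the best debiasing method.
- **The efficiency-optimal weight is not uniformly robust.** It does not depend on $n$, so Theorem 4.2(b) rules out uniformly consistent estimation of its WALTE.
- **There is a transition at $q=1/2$.** For $d=1$ and $\varepsilon=n^{-1/2}$, the optimal rate is $n^{-\max\{1/3,\,q/(1+q)\}}$. Weights that use the surrogate distribution then improve the rate exactly when $q<1/2$.

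**Why the barrier arises:** Suppose a fraction $\delta$ of a stratum has unsupported surrogates. Its effect is then uncertain by about $\delta$, so a rule with much smaller error must give it little weight. Yet this stratum is within Hellinger distance about $\sqrt\delta$ of a regular one.

We can connect the two strata by about $\sqrt{n\delta/d}$ steps that the sample cannot reliably detect. We can also connect them by about $\delta/\varepsilon^2$ martingale steps, each hidden within the pilot error. The weight must change substantially along either path, so some step moves the target by at least a constant over the number of steps. Balancing this against $\delta$ gives $(d/n)^{1/3}$ and $\varepsilon$, respectively.

## 5 Our LT-G-learner

**Main idea:** We truncate the inverse of $\rho_s$ at a level $t$. This causes a bias proportional to the fraction of poorly supported surrogates in a stratum. We then multiply the weight by a *gate* that closes once this fraction exceeds $\delta$, and we debias the gate as well.

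### 5.1 Debiasing the gated oracle loss

Let $\zeta(v)=(2-2v/c)_+^2$. For $\delta\in(0,1]$, define the unsupported mass $m$, the gate $\psi$ and the weight $w$ by

$$
m(x)=\mathbb E_x[\zeta(\rho_s(S,x))],\qquad \psi=\frac{\delta}{\delta+m},\qquad w=p_0p_1p_2\,\psi .
$$

The weight is positive and does not involve $Y$. The gate equals one on regular strata. Moreover,

$$
w\tau^0=p_0p_2\psi\,\nu_1-p_1p_2\psi\,\nu_0 .
$$

We fit nuisances on a separate sample and treat them as fixed, with $\hat p_j,\hat e_j\in[0,1]$, $\hat h,\hat\nu_a\in[-1,1]$ and $\hat m\in[0,4]$. The only addition to the nuisances of [1] is $\hat m$, which can be fitted by regressing $\zeta(\hat e_2)$ on $X$.

> **LT-G-learner:** Let $\tilde e=\max(\hat e_2,t)$ and $\hat\psi=\delta/(\delta+\hat m)$. Define the scores
>
> $$
> \begin{aligned}
> p_j^*&=\mathbf 1(J=j), & \nu_a^*&=\mathbf 1(J=a)\,\hat h+R\,\frac{\hat e_a}{\tilde e}\,(Y-\hat h),\\
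> m^*&=\zeta(\hat e_2)+\zeta'(\hat e_2)(R-\hat e_2), & \psi^*&=\hat\psi-\frac{\hat\psi^2}{\delta}(m^*-\hat m).
> \end{aligned}
> $$
>
> Extend them to products by $\widehat{FG}=\hat F\hat G$ and $(FG)^*=\hat FG^*+F^*\hat G-\hat F\hat G$. Set
>
> $$
> w^*=(p_0p_1p_2\psi)^*,\qquad \mathcal T=(p_0p_2\psi\nu_1)^*-(p_1p_2\psi\nu_0)^*,
> $$
>
> and return a global minimizer $\hat g$ of $\sum_{i=1}^n\{w_i^*g(X_i)^2-2\mathcal T_i\,g(X_i)\}$ over $\mathcal G$.

### 5.2 Instantiations

- **Gated:** $t=c/2$ and $\delta=\max\{(d/n)^{1/3},\varepsilon\}$. This needs no tail condition.
- **Ungated:** $\psi=\hat\psi=\psi^*=1$ and $t=(c/2)\,\varepsilon^{2/(1+q)}$. This is a truncated LT-O-learner with $\omega=\pi(1-\pi)\rho(1-\rho)$.
- **Frozen gate:** $\psi^*=\hat\psi$, $t=c/2$ and $\delta=\varepsilon^2$. This targets the data-dependent weight $p_0p_1p_2\hat\psi$.

### 5.3 Theoretical benefits

We measure the nuisance error in a stratum by

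$$
\Delta(x)^2=\sum_j\big(\sqrt{\hat p_j}-\sqrt{p_j}\big)^2+\big(\sqrt{\hat m}-\sqrt m\big)^2+\sum_a\big(\hat\nu_a-\mathbb E_x[\mathbf 1(J=a)\hat h]\big)^2+\mathbb E_xD,
$$

where $D=\sum_j(\sqrt{\hat e_j}-\sqrt{e_j})^2+e_2(\hat h-h)^2$.

**Theorem 5.1 (Error bound).** *Let Assumptions 3.1–3.3 hold, and let $\varepsilon\ge\max\{\|\Delta\|_4,\sqrt{d/n}\}$. For $t\in(0,c/2]$ and $\delta\in(0,1]$,*

$$
\mathbb E\|\hat g-g_w\|\ \lesssim\ \min\{\delta,t^q\}+\varepsilon^2\Big(\frac1t+\frac1\delta\Big)+\sqrt{\frac dn\Big(t^{q-1}+\frac1\delta\Big)} .
$$

*Without the gate, the same bound holds with $\delta=1$.*

For $\varepsilon\le1$, the gated instantiation therefore has error $O((d/n)^{1/3}+\varepsilon)$, and the ungated one has error $O(\varepsilon^{2q/(1+q)})$. The next result gives two situations in which the usual rate returns.

**Proposition 5.2 (Recovering the usual rate).** *Let Assumptions 3.1 and 3.2 hold. In both cases below, $\mathbb E\|\hat g-g_w\|\lesssim\sqrt{d/n}+\varepsilon^2$.*

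*(a) Suppose $\rho_s\ge\gamma\rho$ for some $\gamma\in(0,1]$, and $\|\Delta\|_4\le\varepsilon$. Use no gate and $t=\gamma\hat p_2(x)/4$, and let $w=p_0p_1p_2$. The constant then also depends on $\gamma$.*

*(b) Suppose $\sup_x\Delta(x)\le\varepsilon\le1$. Use the frozen gate, and let $w=p_0p_1p_2\hat\psi$. In particular, if $\tau^0\in\mathcal G$, the bound holds for $\mathbb E\|\hat g-\tau^0\|$.*

*Proof.* See Appendix B.3 for both results. ∎

Part (a) needs no lower bound on $\pi(1-\pi)$ or $\rho$ outside the regular strata. The barrier is thus caused by surrogate overlap alone.

Part (b) uses a data-adaptive target in the sense of [18]. Its weight depends on the fitted nuisances, so it is not a rule, and two analysts studying the same population may target different quantities. Together with Theorem 4.1, it shows that insisting on a target defined by the population has a polynomial cost.

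**Conclusion:** Under unrestricted surrogate overlap, the best retargeted long-term estimand is estimable at rate $(d/n)^{1/3}+\varepsilon$, and a gate on the unsupported surrogate mass attains this rate. These are worst-case results for bounded outcomes and a possibly misspecified target class. Our tuning uses a bound on the nuisance error. We leave adaptive tuning and empirical evaluation open.

## Appendix A: Proofs of the lower bounds

We use Le Cam's two-point bound in the following form. If $H^2(P,P')\le1/(4n)$, the total variation distance between the $n$-fold products is at most $\sqrt n\,H(P,P')\le1/2$. Hence, for all numbers $\theta,\theta'$ and every estimator $\hat\theta$,

$$
|\theta-\theta'|\le2\big(\mathbb E_P|\hat\theta-\theta|+\mathbb E_{P'}|\hat\theta-\theta'|\big).\tag{1}
$$

### A.1 A family of strata

Fix $\kappa\in(0,1/3]$. For $u\in[0,1]$ and $\xi\in\{2,3\}$, define $Q_{u,\xi}$ by letting $J$ be uniform, $Y\in\{-1,1\}$, and

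| | $S=0$ | $S=1$ | $S=\xi$ | $S=5-\xi$ |
|---|---|---|---|---|
| Law of $S$ given $J=0$ | $1$ | $0$ | $0$ | $0$ |
| Law of $S$ given $J=1$ | $0$ | $1-u$ | $u/2$ | $u/2$ |
| Law of $S$ given $J=2$ | $(1-3\kappa u)/2$ | $(1-3\kappa u)/2$ | $\kappa u$ | $2\kappa u$ |
| $h$ | $0$ | $1/2$ | $1$ | $1/4$ |

Let $\bar Q_u=(Q_{u,2}+Q_{u,3})/2$. For $u\le1/3$, these laws have $\pi=1/2$, $\rho=1/3$ and $0<\rho_s<1$ almost surely. Each arises from a surrogacy model: draw $S(a)$ from the law of $S$ given $J=a$, and draw $Y(a)$ from the long-term outcome law given $S(a)$.

**Lemma A.1.** *Let $u,u'\in[0,1/3]$.*

*(i) $Q_{u,\xi}$ is affine in $u$, and $Q_{0,\xi}=\bar Q_0$ is regular.*

*(ii) The HLTE is $1/2+u/8$ under $Q_{u,\xi}$ and $1/2$ under $\bar Q_u$.*

*(iii) $H^2(Q_{u,\xi},\bar Q_u)\le2\kappa u$ and $H^2(Q_{u,\xi},Q_{u',\xi})\le2(\sqrt u-\sqrt{u'})^2$.*

*(iv) If $u\le(3\kappa)^q$, both $Q_{u,\xi}$ and $\bar Q_u$ satisfy Assumption 3.3.*

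*Proof.* (i) Affinity is visible in the table. At $u=0$ we have $\rho_s=1/3$.

(ii) The first effect is $(1-u)/2+u/2+u/8$. Under $\bar Q_u$, we have $h(2)=h(3)=(1+2\cdot\frac14)/3=1/2$.

(iii) The laws $Q_{u,\xi}$ and $\bar Q_u$ agree outside $\{J=2,\,S\ge2\}$, which has probability $\kappa u$ under both. This gives the first bound. Since $Q_{u,\xi}=(1-u)Q_{0,\xi}+uQ_{1,\xi}$, data processing bounds the second distance by

$$
(\sqrt u-\sqrt{u'})^2+(\sqrt{1-u}-\sqrt{1-u'})^2 .
$$

The second summand is at most the first when $u,u'\le1/2$.

(iv) On $\{S\le1\}$ we have $\rho_s/\rho\ge3/4$. On $\{S\ge2\}$, which has probability at most $u$, we have $\rho_s/\rho\ge3\kappa$. For $v\le3/4$, the probability in Assumption 3.3 is therefore zero if $v\le3\kappa$, and at most $u\le v^q$ otherwise. For $v>3/4$, we have $Lv^q\ge1$. ∎

### A.2 Two paths to a regular stratum

For Theorem 4.1, set

$$
M=\lceil3/(1-\lambda)\rceil,\qquad \kappa=\tfrac13\varepsilon^{2/(1+q)},\qquad \bar u=\tfrac13\varepsilon^{2q/(1+q)} .
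$$

Then $\bar u\le(3\kappa)^q$ and $2\kappa\bar u\le\varepsilon^2$. Fix $0<\delta\le\bar u/M^2$. We construct two processes $U_0,\dots,U_T$ with values in $[0,\bar u]$ such that

$$
U_0=\delta,\qquad \Pr(U_T=0)\ge1-\frac2M,\qquad 2\big(\sqrt{U_{k+1}}-\sqrt{U_k}\big)^2\le\varepsilon^2.\tag{2}
$$

**Deterministic path.** Let $T=\lceil\sqrt{8n\delta/d}\,\rceil$ and $U_k=\delta(1-k/T)^2$. Then

$$
2\big(\sqrt{U_{k+1}}-\sqrt{U_k}\big)^2=2\delta/T^2\le d/(4n),\tag{3}
$$

so (2) holds.

**Martingale path.** Let $j_0=\lceil\sqrt{2\delta}/\varepsilon\rceil$. Let $V_k$ be the Markov chain on $\{0,\dots,Mj_0\}$ that starts at $j_0$ and is absorbed at both ends. From an interior state $j$, it moves to $j\pm1$ with probability $(2j\mp1)/(4j)$. Set

$$
U_k=\delta(V_k/j_0)^2,\qquad T=2M^2j_0^2 .
$$

The expected increment of $V_k^2$ is $\{(2j+1)(2j-1)-(2j-1)(2j+1)\}/(4j)=0$. Thus $U_k$ is a martingale, and Markov's inequality gives $\Pr(V_T=Mj_0)\le M^{-2}$.

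Before absorption, $V_k$ has drift $-1/(2j)\le-1/(2Mj_0)$. By optional stopping, the expected absorption time is at most $2Mj_0^2$. The chain is therefore unabsorbed at time $T$ with probability at most $1/M$. Finally, $2\delta/j_0^2\le\varepsilon^2$, so (2) holds.

### A.3 Lower bounds in Theorem 4.1

Fix a rule, a learner and one of the two paths.

**Step 1 (Prior on one bin).** Split the bin into $M$ equal blocks, and each block into $N$ equal cells. Independently for each cell $l$, draw a uniform $\xi_l\in\{2,3\}$ and an independent copy $(U_{l,k})_k$ of the path.

For a block $b$, a time $k$ and a sign $\pm$, let $\Lambda^\pm_{b,k}$ be the following assignment of conditional laws to cells:

- A cell outside block $b$ receives $Q_{U_{l,T},\xi_l}$.
- A cell inside block $b$ receives $Q_{U_{l,k},\xi_l}$, with $Y$ multiplied by $\pm1$.

Let $\bar\Lambda_b$ be obtained from $\Lambda^+_{b,0}$ by replacing every $Q_{u,\xi}$ with $\bar Q_u$. We use three types of pairs:

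$$
(\bar\Lambda_b,\ \Lambda^+_{b,0}),\qquad(\Lambda^+_{b,k},\ \Lambda^+_{b,k+1}),\qquad(\Lambda^-_{b,k},\ \Lambda^-_{b,k+1}).
$$

The prior chooses the type, the block $b$ and the time $k<T$ uniformly. The first member of the pair is the pilot, and a fair coin decides which member is the truth. We use independent copies of this prior in the $d$ bins.

By Lemma A.1 and (2), the pilot constraint and Assumption 3.3 always hold. Assumption 3.2 says that a fraction at least $\lambda$ of each bin is regular. The cells outside block $b$ with $U_{l,T}=0$ are regular, and their expected fraction is at least $(1-1/M)(1-2/M)>\lambda$. Hence the truth lies in $\mathcal P$ with probability tending to one as $N\to\infty$.

Extend the rule by $w\equiv1$ outside $\mathcal P$. It remains sign-blind because $\mathcal P$ is closed under sign changes.

**Step 2 (Reduction to one bin).** On bin $i$, the target equals the $w$-weighted mean $\theta_i$ of $\tau^0$. Let $\hat\theta_i$ be the average of $\hat g$ over the bin, clipped to $[-2,2]$. Then

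$$
\|\hat g-g_w\|\ge\frac1d\sum_i|\hat\theta_i-\theta_i| .
$$

The right side is at most $4$, so laws outside $\mathcal P$ contribute $o(1)$ to its Bayes risk as $N\to\infty$.

Fix a bin and condition on the truth and pilot in all other bins. Write $\theta(\Lambda)$ for its target under assignment $\Lambda$, and $r$ for the conditional Bayes risk of $\hat\theta=\hat\theta_i$. It suffices to bound $r$ from below uniformly.

**Step 3 (Each pair has nearly equal targets).** Fix the type, $b$ and $k$. Let $(\Lambda,\Lambda')$ be the resulting random pair, and let $\bar r$ be the Bayes risk given this choice. We claim that

$$
|\mathbb E\theta(\Lambda)-\mathbb E\theta(\Lambda')|\le4\bar r+4n^2/N.\tag{4}
$$

For a step of the deterministic path, condition on all $\xi_l$. The two laws differ only on a bin of probability $1/d$. By Lemma A.1(iii) and (3), their squared Hellinger distance is at most $1/(4n)$. The pilot is the same under both, so (1) gives (4).

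For a pair of the first type, condition on all paths. For a step of the martingale path, condition on all $\xi_l$, on $U_{l,k}$ inside block $b$, and on $U_{l,T}$ outside it. In both cases the pilot $\Lambda$ is now fixed. The cell laws of $\Lambda'$ are independent, and their means are the cell laws of $\Lambda$. This follows from the definition of $\bar Q_u$ in the first case, and from affinity and the martingale property in the second.

Consequently, whenever no cell of the bin contains two observations, the data have the same conditional distribution under $\Lambda$ and under the mixture over $\Lambda'$. The exceptional event has probability at most $n^2/N$. The two expectations of $\hat\theta$ thus differ by at most $4n^2/N$, and (4) follows from the triangle inequality.

Each type has prior probability $1/3$. Averaged over the pairs of any one type, the left side of (4) is therefore at most

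$$
r'=12r+4n^2/N .
$$

**Step 4 (Telescoping).** Under $\Lambda^+_{b,k}$, let

$$
a_{b,k}=\int_{\text{block }b}w\,\tau^0\Big/\int_{\text{bin}}w .
$$

We use three facts.

1. The assignment $\Lambda^+_{b,T}$ does not depend on $b$ and has $\tau^0\ge1/2$. Hence $\sum_b a_{b,T}\ge1/2$.
2. Whatever the weights, $\theta(\bar\Lambda_b)=1/2$. Under $\Lambda^+_{b,0}$, we have $\tau^0\in[1/2,1]$ throughout the bin and $\tau^0=1/2+\delta/8$ on block $b$. Hence $\theta(\Lambda^+_{b,0})-\theta(\bar\Lambda_b)\ge\delta a_{b,0}/8$.
3. By sign-blindness, $2a_{b,k}=\theta(\Lambda^+_{b,k})-\theta(\Lambda^-_{b,k})$.

Apply Step 3 to the first type using fact 2. Apply it to the other two types using fact 3, and sum over $k$. This gives

$$
\frac1M\sum_b\mathbb Ea_{b,0}\le\frac{8r'}\delta,\qquad \frac1M\sum_b\mathbb E[a_{b,T}-a_{b,0}]\le Tr'.\tag{5}
$$

Adding these inequalities and using fact 1,

$$
\frac1{2M}\le\Big(\frac8\delta+T\Big)r' .
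$$

Letting $N\to\infty$ shows that $\mathfrak R(w)\gtrsim\min\{\delta,1/T\}$.

**Step 5 (Choice of $\delta$).** For part (a), take

$$
\delta=\frac1{3M^2}\min\Big\{\max\{(d/n)^{1/3},\varepsilon\},\ \varepsilon^{2q/(1+q)}\Big\}.
$$

If $\varepsilon\le(d/n)^{1/3}$, use the deterministic path. Then $\delta^3\le d/n$, so $T\le1+\sqrt8/\delta$. Otherwise use the martingale path. Then $\delta\le\varepsilon$, so $T\lesssim1+\delta/\varepsilon^2\lesssim1/\delta$. In both cases $\mathfrak R(w)\gtrsim\delta$.

For part (b), take $\delta=\bar u/M^2$ and either path. A function of $(\pi,\rho)$ is constant on our family, so $a_{b,0}\ge1/(2M)$. The first inequality in (5) then gives $\mathfrak R(w)\gtrsim\delta$. ∎

### A.4 Lower bounds in Theorem 4.2

Fix a rule, two sample sizes $n,n'$ and $\delta\in(0,1/3]$. Let $\kappa=1/(8n')$. Use the assignments above with the two strata as blocks, one cell per block, $\xi=2$, and the deterministic path with $d=1$. The stratum other than $b$ is regular, so all these laws belong to the model.

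Facts 1–3 still hold. In particular, $a_{b,T}\ge1/4$ for some $b$. By Lemma A.1(iii), we may apply (1) to the first type of pair with sample size $n'$, and to the other types with sample size $n$. This gives $a_{b,0}\le32r_{n'}(w)/\delta$ and $a_{b,T}-a_{b,0}\le4Tr_n(w)$. Therefore

$$
\frac14\le\frac{32\,r_{n'}(w)}\delta+4\big\lceil\sqrt{8n\delta}\,\big\rceil\,r_n(w).
$$

Taking $n'=n$ and $\delta=n^{-1/3}/3$ proves the lower bound in (a).

For (b), suppose that $\inf_{n'}r_{n'}(w)=0$. Taking $\delta=1/(8n)$ and the infimum over $n'$ gives $r_n(w)\ge1/16$ for every $n$, a contradiction. ∎

## Appendix B: Proofs of the upper bounds

### B.1 Bias and variance of the scores

Fix a stratum $x$. Write $\Phi(t)=Q_x(e_2<t)$ and $\bar e=\max(e_2,t)$. We repeatedly use

$$
|\hat p_j-p_j|\le2\Delta,\qquad |\hat e_j-e_j|\le2\sqrt D,\qquad \hat p_2\le2p_2+2\Delta^2,\qquad m\le2\hat m+2\Delta^2 .
$$

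**Lemma B.1 (Outcome scores).** *For every $t\in(0,1]$,*

$$
|\mathbb E_x\nu_a^*-\nu_a|\le2\Phi(t)+\frac{6\Delta^2}t,\qquad
|\hat\nu_a-\nu_a|\le2\Phi(t)+\frac{2\Delta}{\sqrt t},\qquad
\mathbb E_x\nu_a^{*2}\lesssim\mathbb E_x\frac1{\bar e}+\frac{\Delta^2}{t^2}.
$$

*Proof.* Conditioning on $S$ gives

$$
\mathbb E_x\nu_a^*-\nu_a=\mathbb E_x\big[(\hat h-h)(e_a-e_2\hat e_a/\tilde e)\big].
$$

On $\{e_2<t\}$, the integrand is at most $2$ in absolute value. Everywhere, $|\sqrt{\tilde e}-\sqrt{\bar e}|\le\sqrt D$. On $\{e_2\ge t\}$, we thus have $|\hat h-h|\le\min\{2,\sqrt{D/t}\}$ and

$$
\Big|e_a-\frac{e_2\hat e_a}{\tilde e}\Big|\le|e_a-\hat e_a|+\frac{|\tilde e-e_2|}{\tilde e}\le4\sqrt{D/t}+D/t .
$$

The integrand there is at most $6D/t$, which proves the first bound. The second follows from $|\hat\nu_a-\nu_a|\le\Delta+\mathbb E_x|\hat h-h|$ and the same split.

For the third, $\mathbb E_x\nu_a^{*2}\le1+4\mathbb E_x[\bar e/\tilde e^2]$. If $\tilde e\ge\bar e/4$, then $\bar e/\tilde e^2\le16/\bar e$. Otherwise $\bar e\le4D$, so $\bar e/\tilde e^2\le4D/t^2$. ∎

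The product rule satisfies the exact identity

$$
\mathbb E_x(FG)^*-FG=\hat F(\mathbb E_xG^*-G)+\hat G(\mathbb E_xF^*-F)-(\hat F-F)(\hat G-G).\tag{6}
$$

**Lemma B.2 (Weight scores).** *Let $B$ be the product of $\psi$ and at most three factors $p_j$. Then*

$$
|\hat B-B|\lesssim\frac\Delta{\sqrt\delta},\qquad|\mathbb E_xB^*-B|\lesssim\frac{\Delta^2}\delta,\qquad\mathbb E_xB^{*2}\lesssim\frac1\delta+\frac{\Delta^2}{\delta^2}.
$$

*If $\psi=\hat\psi=\psi^*$ is instead a known function with values in $[0,1]$, these bounds hold with $1$ in place of $\delta$.*

*Proof.* The function $\sqrt\zeta$ is bounded and Lipschitz, and $\zeta'=-(4/c)\sqrt\zeta$. Taylor's formula gives $|\mathbb E_xm^*-m|\lesssim\mathbb E_x(\hat e_2-e_2)^2\lesssim\Delta^2$. The same properties give

$$
\mathbb E_xm^{*2}\lesssim\mathbb E_x\zeta(\hat e_2)\lesssim m+\Delta^2\lesssim\hat m+\Delta^2 .
$$

Now take $B=\psi$. The map $y\mapsto1/(1+y^2)$ is $1$-Lipschitz, so $|\hat\psi-\psi|\le\Delta/\sqrt\delta$. Direct calculation gives

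$$
\psi-\mathbb E_x\psi^*=\frac{\delta(m-\hat m)^2}{(\delta+m)(\delta+\hat m)^2}+\frac{\hat\psi^2}\delta(\mathbb E_xm^*-m).
$$

The first term is at most $2\Delta^2/\delta$, because $(m-\hat m)^2\le2(m+\hat m)\Delta^2$ and $(\delta+m)(\delta+\hat m)\ge\delta(m+\hat m)$. The second is $O(\Delta^2/\delta)$. Since $\hat\psi\hat m\le\delta$,

$$
\mathbb E_x\psi^{*2}\lesssim1+\frac{\hat\psi^4(\hat m+\Delta^2)}{\delta^2}\lesssim\frac1\delta+\frac{\Delta^2}{\delta^2}.
$$

For a known $\psi$, the three bounds are immediate. Each $p_j^*$ is bounded and unbiased. By (6), multiplication by $p_j$ preserves the bounds up to constants. ∎

### B.2 The second stage

The following is a standard localization argument; compare [19].

**Lemma B.3.** *Let Assumptions 3.1 and 3.2 hold. Suppose $0\le w\le1$, and $w\ge c^3/2$ on regular strata. Put*

$$
\beta=\|\mathbb E[w^*\mid X]-w\|+\|\mathbb E[\mathcal T\mid X]-w\tau^0\|,\qquad v=\mathbb E[w^{*2}+\mathcal T^2].
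$$

*Then $\mathbb E\|\hat g-g_w\|\lesssim\beta+\sqrt{dv/n}$.*

*Proof.* Let $\ell_g=w^*g^2-2\mathcal Tg$, and let $\mathbb P_n$ be the empirical measure. Define

$$
\Xi(r)=\sup\{|(\mathbb P_n-P)(\ell_g-\ell_{g_w})|:\ g\in\mathcal G,\ \|g-g_w\|\le r\}.
$$

On $[-2,2]$, the loss is Lipschitz in $g(X)$ with constant $\Gamma=4|w^*|+2|\mathcal T|$. The contraction inequality [20, Theorem 4.12] implies that coordinatewise $1$-Lipschitz maps fixing zero increase the second moment of a Rademacher supremum by at most a factor of four. With symmetrization and independent random signs $\sigma_i$, it gives

$$
\mathbb E\,\Xi(r)^2\lesssim\mathbb E\sup_{f\in\mathcal F,\ \|f\|\le r}\Big|\frac1n\sum_i\sigma_i\Gamma_if(X_i)\Big|^2=\frac{r^2}n\,\mathbb E\Big[\Gamma^2\sum_kf_k(X)^2\Big]\lesssim\frac{r^2dv}n .
$$

Let $\alpha=c^3\lambda/2$. By convexity of $\mathcal G$ and Assumption 3.2, the oracle excess loss of $g$ is at least $\mathbb E[w(g-g_w)^2]\ge\alpha\|g-g_w\|^2$. It differs from $P(\ell_g-\ell_{g_w})$ by at most $4\beta\|g-g_w\|$. Hence $\hat r=\|\hat g-g_w\|$ satisfies

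$$
\alpha\hat r^2\le4\beta\hat r+\Xi(\hat r).
$$

Let $r_0=8\beta/\alpha+\sqrt{dv/n}$. For $r\ge r_0$, Markov's inequality gives

$$
\Pr(r<\hat r\le2r)\le\Pr\big(\Xi(2r)\ge\alpha r^2/2\big)\lesssim r_0^2/r^2 .
$$

Summing over $r=2^kr_0$ yields $\mathbb E\hat r\lesssim r_0$. ∎

### B.3 Proofs of Theorem 5.1 and Proposition 5.2

**Theorem 5.1.** Let $B=p_{1-a}p_2\psi$. By (6) and Lemmas B.1 and B.2,

$$
|\mathbb E_x(B\nu_a)^*-B\nu_a|\lesssim(B+\hat B)\Phi(t)+\Delta^2\Big(\frac1t+\frac1\delta\Big).\tag{7}
$$

We bound the first term in two ways. Since $\zeta\ge1$ on $[0,c/2]$, we have $\Phi(t)\le m$. Thus

$$
(B+\hat B)\Phi(t)\le(\psi+\hat\psi)m\le3\delta+2\Delta^2 .
$$

Assumption 3.3 gives $p_2\Phi(y)\le Ly^q$ for all $y>0$. Thus also

$$
(B+\hat B)\Phi(t)\le(p_2+\hat p_2)\Phi(t)\le3Lt^q+2\Delta^2 .
$$

Together with Lemma B.2 for $w^*$, this proves $\beta\lesssim\min\{\delta,t^q\}+\varepsilon^2(1/t+1/\delta)$.

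For the second moment,

$$
p_2\,\mathbb E_x\frac1{\bar e}=\int_0^{1/t}p_2\Phi(1/y)\,dy\le\frac{Lt^{q-1}}{1-q}.
$$

Since $\hat B^2\le\min\{1,2p_2+2\Delta^2\}$, Lemma B.1 gives $\hat B^2\,\mathbb E_x\nu_a^{*2}\lesssim t^{q-1}+\Delta^2/t^2$. With Lemma B.2, we obtain

$$
v\lesssim t^{q-1}+\delta^{-1}+\varepsilon^2(t^{-2}+\delta^{-2}).
$$

On regular strata, $m=0$ and $w\ge c^3$. Lemma B.3 and $\sqrt{d/n}\le\varepsilon$ now give the theorem. Without the gate, use the last part of Lemma B.2 and only the second bound on $(B+\hat B)\Phi(t)$. ∎

**Proposition 5.2(a).** Let $B=p_{1-a}p_2$, and read $\hat B\nu_a^*$ as zero when $\hat p_2=0$. All scores are bounded, because $\hat B|\nu_a^*|\le1+8/\gamma$. We show that each term of (6) is $O(\Delta^2)$.

If $\Phi(t)>0$, then $p_2<\hat p_2/4$, and hence $\hat p_2\le4\Delta^2$. Lemma B.1 therefore gives $\hat B|\mathbb E_x\nu_a^*-\nu_a|\lesssim\Delta^2$. Lemma B.2 gives $|\mathbb E_xB^*-B|\lesssim\Delta^2$, and likewise for $w^*$.

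Finally, $|\hat B-B|\lesssim\sqrt{p_2}\,\Delta+\Delta^2$. The second bound of Lemma B.1, applied at threshold $\gamma p_2$, gives $|\hat\nu_a-\nu_a|\lesssim\min\{1,\Delta/\sqrt{p_2}\}$. Their product is $O(\Delta^2)$. Lemma B.3 applies with $\beta\lesssim\varepsilon^2$ and $v\lesssim1$. ∎

**Proposition 5.2(b).** Treat $\hat\psi$ as a known factor. The scores are bounded, and (7) holds with $1$ in place of $\delta$. Moreover,

$$
(B+\hat B)\Phi(t)\le2\hat\psi m\le4\delta+4\Delta^2\le8\varepsilon^2 .
$$

On regular strata, $\hat m\le\Delta^2\le\delta$, so $\hat\psi\ge1/2$. Lemma B.3 again applies with $\beta\lesssim\varepsilon^2$ and $v\lesssim1$. ∎

### B.4 Upper bounds in Theorems 4.1 and 4.2

**Lemma B.4.** *If all nuisances are computed from a pilot $\hat Q_x$, using any versions of its conditional laws, then $\Delta(x)\lesssim H(Q_x,\hat Q_x)$.*

*Proof.* Drop $x$ and write $H=H(Q,\hat Q)$. For a statistic $V$, consider the law with the $V$-marginal of $Q$ and the conditional laws of $\hat Q$. By data processing, it is within distance $H$ of $\hat Q$, and hence within $2H$ of $Q$. Therefore

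$$
\mathbb E_Q\,H^2\big(Q(\cdot\mid V),\hat Q(\cdot\mid V)\big)\le4H^2.\tag{8}
$$

The means of a function bounded by one differ by at most twice the Hellinger distance. Applying (8) with $V=S$ and with $V=(S,J)$ thus gives $\mathbb E_QD\lesssim H^2$. The same fact bounds the $\hat\nu_a$ terms, and data processing bounds the $\hat p_j$ terms.

Finally, let $f=\sqrt{\zeta(e_2)}$ and $\hat f=\sqrt{\zeta(\hat e_2)}$. The triangle inequality gives

$$
|\sqrt m-\sqrt{\hat m}|\le\|f-\hat f\|_{L_2(Q)}+\|\hat f\|_\infty H\lesssim H .\qquad∎
$$

**Theorem 4.1.** Step functions satisfy Assumption 3.1 with $K=1$. Compute the nuisances from the pilot, and apply Lemma B.4 and Theorem 5.1. The gated instantiation gives $(d/n)^{1/3}+\varepsilon$. The ungated one gives $\varepsilon^{2q/(1+q)}$, and its weight is a function of $(\pi,\rho)$. Neither weight involves $Y$, so both are rules. ∎

**Theorem 4.2(a).** Use the empirical law $\hat P$ of half the sample as the pilot. The sample space has $32$ points, so

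$$
\mathbb E\,H^2(P,\hat P)\le\sum_{z:\,P(z)>0}\frac{\mathbb E(\hat P(z)-P(z))^2}{P(z)}\lesssim\frac1n .
$$

By Lemma B.4 and (8) with $V=X$, we get $\mathbb E\|\Delta\|_4^2\le\mathbb E\sum_x\Delta(x)^2\lesssim1/n$. Apply Theorem 5.1 to the other half, conditionally on the pilot, with $d=1$, $q=0$, $\lambda=1/2$, $t=c/2$ and $\delta=n^{-1/3}$. Averaging over the pilot bounds the error by a constant times

$$
\delta+\frac1{n\delta}+\frac1{\sqrt{n\delta}}\ \lesssim\ n^{-1/3}.\qquad∎
$$
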